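\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{Coherence Time Limits Private Federated Learning over a Fading Uplink}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uplink of a federated learning system is usually modeled either as a bit pipe limited by the sum capacity, or as an analog adder that averages all $N$ devices in each channel use. We show that neither model is correct for a Rayleigh block-fading multiple access channel whose coefficients must be learned through the channel itself. Consider a smooth strongly convex problem in dimension $d$, a large population of devices with $n$ records each, and $T$ uses of a single-antenna channel with coherence time $\tau\le d$. Up to logarithmic factors, the minimax squared error under $(\varepsilon,\delta)$-differential privacy is of order $d/(\tau T)+d/(Nn\varepsilon)^2$. The converse covers all codes, pilot designs and scheduling rules, even with instantaneous noiseless feedback. It follows from a simulation theorem: each use of the channel can be replaced by about $\tau$ bits of orthogonal communication, apart from factors logarithmic in the number of devices and the power. The matching algorithm adds no artificial noise, yet its privacy cost is that of a trusted curator. With $R$ receive antennas, the factor $\tau$ becomes a gain between $\tau+R$ and $\tau R$.
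\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Differential Privacy, Over-the-Air Computation, Fading Multiple Access Channel, Feedback, Minimax Error
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning fits one model to data that stay on many devices. Suppose that device $i\in\{1,\dots,N\}$ holds a dataset $\mathcal D_i$ of $n$ records, and that a server seeks the minimizer $\bx^*\in\mathbb R^d$ of
\begin{equation}
f(\bx)=\frac1{Nn}\sum_{i=1}^N\sum_{\xi\in\mathcal D_i}\ell(\bx;\xi).
\end{equation}
The datasets may be arbitrarily heterogeneous. We ask how accurately $\bx^*$ can be found with $T$ uses of a wireless uplink, when every record must remain private.

\subsection{Communication Overhead}
The uplink is a multiple access channel (MAC). Two abstractions of it are in common use.

\subsubsection{Bit Pipe}
A MAC of sum capacity $\mathcal C$ is treated as a budget of $B=\mathcal CT$ bits. Mohammadi et al.~\cite{source} write $B=KM\beta$, for $K$ rounds with $M$ active devices and $\beta$ bits per update, and ask how this budget should be divided in a private system.

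\subsubsection{Analog Adder}
Simultaneous signals add up in the air, and a sum is what gradient descent needs~\cite{nazer,amiri}. If all devices compensate for their channel coefficients, each channel use averages one coordinate over all of them.

\subsection{Training Variance}
Say that an uplink has \emph{aggregation gain} $A$ if the best squared error is of order $d/(AT)$ for unit problem constants. The bit pipe has gain about $\mathcal C$, and the adder promises gain about $N$. For a large system these predictions are far apart.

Under fading, the coefficients change every $\tau$ channel uses. One pilot symbol reveals one linear combination of them, which suggests that only about $\tau$ devices can be aligned. This count is not a proof. Devices can signal without alignment, code across blocks, and react to feedback. Moreover, the datasets become dependent once we condition on what the server has heard, whereas the usual converses for distributed estimation rely on their conditional independence.

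\subsection{Differential Privacy}
A protocol is $(\varepsilon,\delta)$-differentially private (DP) if changing one record changes the law of the server's whole view from $p$ to $p'$ with $p(\mathcal O)\le e^\varepsilon p'(\mathcal O)+\delta$ for every event $\mathcal O$. When devices send separate messages, privacy contributes an error of order $d/(Nn^2\varepsilon^2)$~\cite{lowy}. A trusted curator pays only $d/(Nn\varepsilon)^2$~\cite{bst}.

\subsection{Contributions}
We determine the minimax error of private federated learning over the single-antenna Rayleigh block-fading MAC, up to logarithmic factors, when the population is large. The aggregation gain is $\tau$, and the privacy cost is that of a trusted curator.

The main step is a simulation theorem that does not refer to the learning task. Any $T$ uses of the fading MAC with $R$ receive antennas and full feedback can be reproduced by devices that speak one at a time, with $T\tau R$ bits up to logarithmic factors. For several antennas we fall short of a tight result: our bounds differ by a factor $\min\{\tau,R\}$.

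\subsection{Related Works}
The work~\cite{source} gives an error bound for one private quantized algorithm in the bit-pipe model, and no converse. Rate allocation in the same spirit is studied in~\cite{chang}. The closest converse we know is due to Lee, Barnes and \"Ozg\"ur~\cite{lee}. They show that analog transmission is nearly optimal on the Gaussian MAC without fading, and they bound the error on a general MAC through its sum capacity. That bound permits a gain of order $N\mathcal C$, so it does not rule out the ideal adder.

Our channel model is that of~\cite{marzetta}, with one transmit antenna per device. Blind aggregation with many receive antennas was proposed in~\cite{blind}, and our algorithm uses the same kind of combiner. Receiver noise is used for privacy in~\cite{seif,liu}. In our algorithm privacy comes from the unknown fading, which acts like the Gaussian projection of~\cite{blocki}.

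The converse borrows the following ideas. Lemma~\ref{lem:sum} is a Bernoulli factory~\cite{nacu} built from a signed kernel, as in~\cite{lou}. Lemma~\ref{lem:white} is a causal version of the recursive sparsification of~\cite{kapralov}. Lemma~\ref{lem:tree} uses dyadic intervals as in the tree mechanism~\cite{dnpr}. Lemma~\ref{lem:bits} is a variant of the bound of~\cite{barnes}.

\section{Private Federated Learning over a Fading Uplink}

\subsection{Communication Constraints}
The $T$ slots form blocks of length $\tau$, where $\tau$ divides $T$. In slot $t$, device $i$ sends $s_{i,t}\in\mathbb C$, and the server receives
\begin{equation}\label{eq:channel}
Y_t=\sum_{i=1}^N h_i s_{i,t}+Z_t\in\mathbb C^R .
\end{equation}
The vectors $h_i\sim\CN(0,\Id_R)$ are constant within a block and independent across devices and blocks. The noise $Z_t\sim\CN(0,\Id_R)$ is independent across slots and of the fading. Inputs obey $|s_{i,t}|^2\le P$, where $P\ge1$.

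\subsection{Federated Learning Algorithms}
\subsubsection{General Protocols}
An input $s_{i,t}$ may be any function of $\mathcal D_i$, the device's own randomness, public randomness, and $Y_1,\dots,Y_{t-1}$. Thus local computation and the downlink are free. The server's view consists of the public randomness and $Y_1,\dots,Y_T$. From it the server computes an estimate $\hat\bx$.

\subsubsection{Orthogonal Protocols}
Here devices speak one at a time, in an order determined by public randomness and the earlier messages. Everyone hears each message, and silence counts as a message. The protocol has \emph{$B$ bits} if, for each value of the public randomness, at most $2^B$ transcripts are possible. The schemes of~\cite{source} are of this form with $B=KM\beta$.

\subsection{Privacy Measure}
Algorithm~\ref{alg} aligns groups of devices instead of individual devices. All members of a group share one pilot slot, so each individual coefficient remains almost unknown. Other devices, called jammers, send public orthogonal sequences, which their fading turns into white noise. Put
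\begin{gather*}
r=\lfloor\tau/2\rfloor,\quad m=\lfloor N/(2r)\rfloor,\quad \nu=P/(mP+1),\\
\varsigma=rR+\tfrac\pi4r(r-1),\quad K=\big\lfloor T/(\tau\lceil 2d/r\rceil)\big\rfloor,\\
\gamma=\min\Big\{1,\ \frac{mn\varepsilon}{72\ln(1/\delta)\sqrt{RT/\tau}}\Big\}.
\end{gather*}
Throughout, $\Lambda=\lceil C_0\ln(2NTRP)\rceil$ for a sufficiently large absolute constant $C_0$. The symbols $\mu$, $G$ and $\phi$ are defined in Assumption~\ref{as:loss}.

We use Kashin's representation~\cite{kashin}. There are an absolute constant $C_1$ and a $d\times2d$ matrix $U$ with $\|U\|\le1$ such that every $g$ with $\|g\|\le G$ equals $C_1Gd^{-1/2}U\mathbf a(g)$ for some $\mathbf a(g)\in[-1,1]^{2d}$.

\begin{algorithm}[t]
\caption{Group-Pilot Federated Learning}
\label{alg}
\begin{algorithmic}[1]
\STATE $\bx_0=0$
\FOR{each round $k=0,\dots,K-1$}
\STATE device $i$ sets $v_i=\frac1n\sum_{\xi\in\mathcal D_i}\mathbf a(\nabla\phi(\bx_k;\xi))$
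\FOR{each batch of $r$ coordinates, labeled $t=1,\dots,r$ (zero-padded if needed), in a new block}
\STATE publicly draw $r$ groups of $m$ senders and $mr$ jammers, all distinct, uniformly at random
\STATE \textbf{pilot slot} $j\le r$: group $j$ sends $\sqrt P$; from the output $Y$, set $\bb_j=\vartheta_jY/\sqrt{mP+1}$, where $|\vartheta_j|=1$ makes the first entry nonnegative
\STATE \textbf{data slot} $t\le r$: sender $i$ of group $j$ sends $\sqrt P\gamma\vartheta_jv_{i,t}$; jammer $l$ sends $\sqrt Pe^{2\pi\sqrt{-1}\,lt/r}$
\STATE from the output $Y$ of data slot $t$, the server sets $\hat v_t=\operatorname{Re}(\bb^*Y)/(\gamma m\varsigma\sqrt{\nu P})$, where $\bb=\sum_j\bb_j$
\ENDFOR
\STATE $\bx_{k+1}=\bx_k-\frac{\Lambda}{\mu K}\big(\mu\bx_k+C_1Gd^{-1/2}U\hat v\big)$
\ENDFOR
\STATE output $\hat\bx=\bx_K$
\end{algorithmic}
\end{algorithm}

\section{Minimax Error under Fading and Heterogeneity}

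\begin{assumption}\label{as:loss}
The loss $\ell(\bx;\xi)=\frac\mu2\|\bx\|^2+\phi(\bx;\xi)$ is $L$-smooth. The function $\phi(\cdot\,;\xi)$ is convex, and $\|\nabla\phi(\bx;\xi)\|\le G$ for all $\bx$ and $\xi$. We write $\kappa=L/\mu$.
\end{assumption}

\begin{assumption}\label{as:csi}
No party learns the fading coefficients except through the outputs of \eqref{eq:channel}. All parties follow the protocol.
\end{assumption}

\begin{remark}
Assumption~\ref{as:csi} allows every form of uplink training and feedback. It excludes channel knowledge obtained through reciprocity. The gradient bound is placed on $\phi$ because a strongly convex function on $\mathbb R^d$ cannot have bounded gradients.
\end{remark}

The \emph{error} of a protocol is the supremum of $\E\|\hat\bx-\bx^*\|^2$ over the losses and datasets allowed by Assumption~\ref{as:loss}. The letter $C$ denotes absolute constants, and $\tO$, $\widetilde\Theta$ hide fixed powers of logarithms.

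\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:loss} and~\ref{as:csi} hold.

(a) If $T\ge d$, then every protocol, private or not, has error at least
\begin{equation}\label{eq:lower}
\frac{G^2}{\mu^2}\Big(\frac{d}{\Lambda^{C}\,\tau R\,T}-\frac5N\Big).
\end{equation}

(b) Let $2\le\tau\le d$, $N\ge\tau+R$, $T\ge14d\kappa\Lambda$, $0<\varepsilon\le1$ and $0<\delta\le1/e$. Then Algorithm~\ref{alg} is $(\varepsilon,\delta)$-DP and has error at most
\begin{equation}\label{eq:upper}
C\Lambda\frac{G^2}{\mu^2}\Big(\frac{d}{(\tau+R)T}+\min\{\tau,R\}\frac{d\ln^2(1/\delta)}{(Nn\varepsilon)^2}\Big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:law}
Assume the conditions of Theorem~\ref{thm:main}(b). Let $R=1$, $\delta=(Nn)^{-2}$, $(Nn\varepsilon)^2\ge d$ and $N\ge10\Lambda^C\tau T/d$, with $C$ as in \eqref{eq:lower}. The least error of an $(\varepsilon,\delta)$-DP protocol is
\begin{equation}\label{eq:law}
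\widetilde\Theta\bigg(\frac{G^2}{\mu^2}\Big(\frac d{\tau T}+\frac{d}{(Nn\varepsilon)^2}\Big)\bigg).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{thm:main} gives the upper bound and the first term of the lower bound. For the second term, take $\phi(\bx;\xi)=-\langle\xi,\bx\rangle$, so that $\mu\bx^*$ is the mean of the records. By the lower bound for one-way marginals in~\cite{bst}, an $(\varepsilon,o(1/k))$-DP estimate of the mean of $k$ unit vectors in $\mathbb R^d$ has worst-case mean squared error $\Omega(\min\{1,d/(k\varepsilon)^2\})$. Apply this with $k=Nn$.
\end{IEEEproof}

Part (a) of Theorem~\ref{thm:main} rests on the following result.

\begin{theorem}[Simulation]\label{thm:sim}
For every $T$-slot protocol on \eqref{eq:channel}, there is an orthogonal protocol with $T\tau R\Lambda^C$ bits that reproduces the server's view to within total variation distance $1/N$, for all datasets.
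\end{theorem}

\begin{remark}
The condition on $N$ in Theorem~\ref{thm:law} says that the population exceeds the number $\tau T/d$ of full updates that the channel can average. It is the counterpart of the regime $N\gg M$ of~\cite{source}. We have not optimized the powers of $\Lambda$.
\end{remark}

\begin{remark}
The bounds of Theorem~\ref{thm:main} on the gain match whenever $\min\{\tau,R\}$ is polylogarithmic. For constant $\tau\ge2$, for example, the gain is $\widetilde\Theta(R)$. When both parameters are large, the exact gain between $\tau+R$ and $\tau R$ remains open.
\end{remark}

\subsection{Impacts of Communication Constraints}
We take $R=1$ and ignore logarithmic factors.

\subsubsection{Capacity vs.\ Coherence}
Even with feedback, the sum capacity is at most $\log_2(1+N^2P)=O(\Lambda)$. The bit-pipe model therefore predicts an error of at least $d/T$ (Lemma~\ref{lem:bits}), which is too large by a factor $\tau$. Under fast fading the model is accurate, and no analog scheme substantially improves on digital transmission.

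\subsubsection{Partial Participation}
Activating more than about $\tau$ devices at once does not reduce the communication term of \eqref{eq:law}. A polynomial increase of the transmit power does not reduce it either.

\subsubsection{Impact of Privacy Measure}
Additional devices do reduce the privacy term, and they do so quadratically. The two terms of \eqref{eq:law} add. Privacy is therefore free as long as $\tau T\le(Nn\varepsilon)^2$.

\section{Proof of the Converse}
Fix a block, and let $S\in\mathbb C^{\tau\times N}$ be its matrix of inputs. Without feedback, each antenna receives $\CN(0,SS^*+\Id)$. We must sample this vector one coordinate at a time, because later rows of $S$ may depend on earlier outputs. Device $i$ knows only column $i$, and we can afford only $\tO(\tau^2)$ bits per antenna.

A \emph{poll} is one pass through the devices, in which each is silent or sends $O(\Lambda)$ bits. The \emph{cost} of a procedure is its number of polls plus its number of non-silent messages. A quantity is \emph{negligible} if it is at most $(2NTRP\Lambda)^Ce^{-\Lambda/C}$ for some $C$ independent of $C_0$. We only add polynomially many such quantities, so their sum is below $1/N$ for large $C_0$. ``Close'' means within negligible total variation distance. Matrix norms are operator norms unless marked. Set
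\[
J=\lfloor\log_2\tau\rfloor+1,\qquad \eta=1/(256J^2).
\]
A \emph{dyadic interval} is a set of slots $(a,a+b]\subseteq(0,\tau]$, where $b$ is a power of two that divides $a$.

\subsection{Noisy Sums}

\begin{lemma}\label{lem:sum}
Suppose device $i$ holds $a_i\in\mathbb C$, and a polynomially bounded number $A\ge\max\{1,\sum_i|a_i|\}$ is public. Then a sample close to $\CN(\sum_ia_i,1)$ can be produced at cost $\tO(A^2)$.
\end{lemma}

\begin{IEEEproof}
By treating real and imaginary parts separately, it suffices to sample $\mathcal N(\sum_ia_i,1)$ for real $a_i$.

In one poll, device $i$ sends the sign of $a_i$ with probability $|a_i|/A$. The poll stops after $\Lambda$ messages. Let $\hat a$ be $A$ times the sum of the signs, so $|\hat a|\le A\Lambda$. Without the stopping rule $\hat a$ would be unbiased, and at least $k$ devices would speak with probability at most $1/k!$. Hence $a'=\E\hat a$ differs negligibly from $\sum_ia_i$.

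Put $\rho=\Lambda^{-1/2}\le\frac12$, $Q=\lceil(A\Lambda/\rho)^2\rceil$ and $b=a'/\sqrt Q$. From $\Lambda$ polls we obtain independent $b_1,\dots,b_\Lambda\in[-\rho,\rho]$ with mean $b$. Let $\varphi$ be the standard normal density. Define the Hermite polynomials by $e^{by-b^2/2}=\sum_kb^k\mathrm{He}_k(y)/k!$, and put
\[
\psi(y)=\varphi(y)\Big(1+\sum_{k=1}^\Lambda b_1\cdots b_k\frac{\mathrm{He}_k(y)}{k!}\Big).
\]
Then $\int\psi=1$. By orthogonality and Cauchy--Schwarz, the $L^1$ distance from $\E\psi$ to $\varphi(\cdot-b)$ is at most $(\sum_{k>\Lambda}\rho^{2k}/k!)^{1/2}$, which is negligible.

Comparing coefficients gives $|\psi/\varphi-1|\le e^{\rho|y|+\rho^2/2}-1$. Thus $\psi(y)\ge0$ for $|y|\le1/(2\rho)$, and the negative part of $\psi$ has mass at most
\[
\int_{|y|>1/(2\rho)}\varphi(y)e^{\rho|y|+\rho^2/2}\,dy\le3e^{-\Lambda/32}.
\]
A public sample from the normalized positive part of $\psi$ is therefore close to $\mathcal N(b,1)$. Add $Q$ independent such samples and divide by $\sqrt Q$. The result is close to $\mathcal N(a',1)$, and the cost is $O(Q\Lambda^2)$.
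\end{IEEEproof}

\subsection{Causal Whitening}
In this subsection, a fixed matrix is revealed one row per slot, and device $i$ sees column $i$. A matrix is computed \emph{causally} if its leading $t\times t$ block is public in slot $t$.

\begin{lemma}\label{lem:gram}
Let $X\in\mathbb C^{\tau\times N}$ satisfy $\|X\|^2\le2$. A Hermitian $\widehat\Sigma$ can be computed causally such that, except with negligible probability, $\|\widehat\Sigma-XX^*\|\le\eta/8$ and the cost is $\tO(\tau^2)$.
\end{lemma}

\begin{IEEEproof}
Let $x_i^{t}$ be column $i$ with its entries after slot $t$ set to zero. For any times $t_1,\dots,t_N$, we claim that
\begin{equation}\label{eq:mask}
\big\|[x_1^{t_1},\dots,x_N^{t_N}]\big\|\le J\|X\|.
\end{equation}
Write each $(0,t_i]$ as a disjoint union of dyadic intervals of distinct lengths. The part of the matrix belonging to one length consists of submatrices of $X$ with disjoint rows and disjoint columns. It has norm at most $\|X\|$, and \eqref{eq:mask} follows.

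Put $\Gamma=C\Lambda^9$. Let $p_i(t)$ be the least $p\in\{1,\frac12,\dots,2^{-\lceil\log_2N\rceil}\}$ with $p\ge\min\{1,\Gamma\|x_i^t\|^2\}$. It is nondecreasing in $t$. Device $i$ draws one uniform $\chi_i\in[0,1]$, and is active in slot $t$ if $\chi_i\le p_i(t)$. An active device sends $p_i(t)$ and all its entries so far that it has not yet sent. For $t'\le t$, set
\[
\widehat\Sigma_{tt'}=\sum_i\frac{\mathbf 1\{\chi_i\le p_i(t)\}}{p_i(t)}X_{ti}\overline{X_{t'i}} .
\]
Rounding the entries to $O(\Lambda)$ bits has a negligible effect. Since $\sum_ip_i(\tau)\le1+4\Gamma\tau$, a Chernoff bound shows that $O(\Gamma\tau)$ devices become active, except with negligible probability. This gives the cost.

Fix a level $p<1$. The slots in which $p_i(t)=p$ form an interval $(t_i^-,t_i^+]$; take $t_i^\pm=0$ if it is empty. Level $p$ contributes $E^+-E^-$ to $\widehat\Sigma-XX^*$, where
\[
E^\pm=\sum_i\Big(\frac{\mathbf 1\{\chi_i\le p\}}p-1\Big)x_i^{t_i^\pm}\big(x_i^{t_i^\pm}\big)^*.
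\]
The level $p=1$ contributes nothing. We have $\|x_i^{t_i^\pm}\|^2\le p/\Gamma$. So the summands are independent, centered and of norm at most $1/\Gamma$. By \eqref{eq:mask}, the sum of their second moments has norm at most $2J^2/\Gamma$. The matrix Bernstein inequality~\cite{tropp} gives
\[
\Pr\{\|E^\pm\|\ge z\}\le2\tau e^{-\Gamma z^2/(6J^2)}\qquad(0<z\le1).
\]
Take $z=\eta/(64\Lambda)$, and sum over the at most $\Lambda$ levels.
\end{IEEEproof}

\begin{lemma}\label{lem:white}
For a fixed input matrix $S$, an invertible lower triangular $W$ can be computed causally such that, except with negligible probability, the cost is $\tO(\tau^2)$ and
\begin{equation}\label{eq:delta}
\Delta:=W(SS^*+\Id)W^*-\Id\quad\text{satisfies}\quad\|\Delta\|\le\eta .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\Sigma_k=SS^*+2^k\Id$ and $k_0=\lceil\log_2(N\tau P/\eta)\rceil$. We construct $W_k$ with $\|W_k\Sigma_kW_k^*-\Id\|\le\eta$ for $k=k_0,\dots,0$, starting from $W_{k_0}=2^{-k_0/2}\Id$.

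Given $W_k$, the matrix $X=W_kS$ has $\|X\|^2\le2$. Since $\Sigma_{k-1}\succeq\Sigma_k/2$,
\[
V:=W_k\Sigma_{k-1}W_k^*=XX^*+2^{k-1}W_kW_k^*\succeq\Id/4 .
\]
Apply Lemma~\ref{lem:gram} to $X$ with fresh randomness. This yields $\widehat V$ with $\|\widehat V-V\|\le\eta/8$, so $\widehat V\succeq\Id/8$. Let $\widehat V=\Theta\Theta^*$ be its Cholesky factorization, and put $W_{k-1}=\Theta^{-1}W_k$. Then
\[
\|W_{k-1}\Sigma_{k-1}W_{k-1}^*-\Id\|\le\|\Theta^{-1}\|^2\|V-\widehat V\|\le\eta .
\]
Every operation commutes with taking leading blocks. Hence in slot $t$ we can compute row $t$ of $W_{k_0},\dots,W_0$ in turn. There are $O(\Lambda)$ stages, and we take $W=W_0$.
\end{IEEEproof}

Whitening gives cheap \emph{noisy products} with $\Delta$. Put $X=WS$, so that $\Delta=XX^*+WW^*-\Id$ and $\|X\|^2\le2$. Let $v$ be a public vector, and suppose that its support and the slot $t$ have been revealed. Apart from a public term, $(\Delta v)_t$ equals $\sum_iX_{ti}(X^*v)_i$. Device $i$ knows the $i$th summand, and the moduli of the summands add up to at most $2\|v\|$. By Lemma~\ref{lem:sum},
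\begin{equation}\label{eq:product}
(\Delta v)_t+\CN(0,1)\quad\text{costs}\quad\tO(1+\|v\|^2).
\end{equation}

\subsection{Causal Gaussian Sampling}

\begin{lemma}\label{lem:pad}
Let $H$ be Hermitian, of size at most $\tau$, with $\|H\|\le\frac18$. A sample close to $\CN(0,\Id+H)$, or to $\CN(0,\Id-H^2)$, can be produced by $\Lambda$ calls to $v\mapsto Hv+\CN(0,\Id)$. Except with negligible probability, all entries of the inputs $v$ are $\tO(1)$.
\end{lemma}

\begin{IEEEproof}
Put $H_1=4H$ and $\sigma^2=1/(4\Lambda)$. The target covariance is $q(H_1)$, where $q(z)=1+z/4$ or $q(z)=1-z^2/16$. Write
\[
\Big(q(z)-\sigma^2\sum_{k=0}^{\Lambda-1}z^{2k}\Big)^{1/2}=\sum_{k\ge0}c_kz^k .
\]
On the closed unit disk the radicand is within $\frac12$ of $1$. So the $c_k$ are real, and $|c_k|\le2$ by Cauchy's estimate.

Draw $g\sim\CN(0,\Id)$ and set $v_\Lambda=c_\Lambda g$. For $k=\Lambda-1,\dots,0$, one call on the input $4v_{k+1}/\sigma$ gives
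\[
v_k=c_kg+H_1v_{k+1}+\CN(0,\sigma^2\Id).
\]
Then $v_0$ is centered Gaussian with covariance
\[
\Big(\sum_{k=0}^{\Lambda}c_kH_1^k\Big)^2+\sigma^2\sum_{k=0}^{\Lambda-1}H_1^{2k}.
\]
Since $\|H_1\|\le\frac12$, this is within $O(2^{-\Lambda})$ of $q(H_1)\succeq\Id/2$, so the two laws are close. Each $v_k$ is centered Gaussian with covariance at most $17\Id$, which bounds the inputs.
\end{IEEEproof}

Lemma~\ref{lem:pad} needs the whole matrix at once. The next lemma removes this restriction. It maintains a public vector $u_t$ whose cross-covariance with the past outputs is the identity, and whose own covariance is known.

\begin{lemma}\label{lem:tree}
Let $\|\Delta\|\le\eta$. There is a sampler that outputs $y_t$ in slot $t$, using only the leading $t\times t$ block of $\Delta$, with the following properties.
\begin{enumerate}
\item[(i)] If $\Delta$ is fixed in advance, then $y\sim\CN(0,\Id+\Delta)$.
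\item[(ii)] Even if the rows of $\Delta$ depend on earlier outputs, the sampler has a close implementation of cost $\tO(\tau^2)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{Construction.} For each dyadic interval $I=(a,t]$, we form a vector $w_I\in\mathbb C^t$ in slot $t$. Vectors are padded with zeros when needed. Let $u_t$ be the sum of the $w_I$ over the intervals in the binary decomposition of $(0,t]$, with $u_0=0$. Below, $D_t=\Cov(u_t)$ and $C_I=\Cov(z_I)$ are computed for fixed $\Delta$. We will see that they are diagonal and do not depend on $\Delta$.

In slot $t$, output
\begin{equation}\label{eq:yt}
y_t=\Delta_{t,<t}\,u_{t-1}+\tfrac12(g_t+n_0+n_1+n_2),
\end{equation}
using fresh independent variables $g_t,n_0\sim\CN(0,1)$ and
\begin{align*}
n_1&\sim\CN(0,1+4\Delta_{tt}),\\
n_2&\sim\CN(0,1-4\Delta_{t,<t}D_{t-1}\Delta_{<t,t}).
\end{align*}
Then process the dyadic intervals $I=(a,t]$, shortest first. If $|I|=1$, put $z_I=2g_t$. Otherwise let $I'$ and $I''$ be the first and second halves of $I$, and let $z_I$ be the restriction of $w_{I'}+w_{I''}$ to the coordinates in $I$. With $F=D_a\Delta_{\le a,I}$, put
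\begin{equation}\label{eq:wI}
w_I=\begin{pmatrix}-Fz_I+n_3+n_4\\ z_I\end{pmatrix}+n_5,
\end{equation}
using fresh independent vectors $n_3\sim\CN(0,\Id_a)$ and
\begin{align*}
n_4&\sim\CN(0,\Id_a-FC_IF^*),\\
n_5&\sim\CN\bigg(0,\begin{pmatrix}\Id_a&FC_I\\C_IF^*&\Id\end{pmatrix}\bigg).
\end{align*}

\emph{Covariances.} Fix $\Delta$. Then $w_I$ depends only on variables drawn during the slots of $I$, so disjoint intervals have independent vectors. The terms involving $F$ cancel in the covariance of \eqref{eq:wI}, which leaves
\[
\Cov(w_I)=\operatorname{diag}(3\Id_a,\ C_I+\Id).
\]
Thus $C_I=4$ for singletons, and otherwise $C_I=\operatorname{diag}(C_{I'}+4\Id,\ C_{I''}+\Id)$. By induction, $C_I$ and $D_t$ are diagonal and free of $\Delta$, with $C_I\preceq4J\Id$ and $D_t\preceq7J\Id$. Consequently $\|F\|\le1/J$, and each of
\begin{equation}\label{eq:small}
4\Delta_{tt},\quad2D_{t-1}^{1/2}\Delta_{<t,t},\quad FC_I^{1/2},\quad FC_I
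\end{equation}
has norm at most $28J^2\eta\le\frac18$. In particular, all the noise covariances are positive definite.

\emph{Proof of (i).} We show by induction that, for every dyadic $I=(a,t]$,
\begin{equation}\label{eq:inv}
\E\big[(u_a+w_I)\,y_{\le t}^*\big]=\Id_t .
\end{equation}
First, $\E[z_Iy_I^*]=\Id$. For singletons this follows from \eqref{eq:yt}. Otherwise it is \eqref{eq:inv} for $I''$, restricted to the coordinates in $I$. The noises in \eqref{eq:wI} are independent of $y_I$, so
\[
\E[w_Iy_I^*]=\begin{pmatrix}-F\\\Id\end{pmatrix}.
\]
For $t'\in I$, the difference $u_{t'-1}-u_a$ is a sum of vectors belonging to subintervals of $I$, and is independent of $u_a$. So \eqref{eq:yt} gives $\E[u_ay_I^*]=D_a\Delta_{\le a,I}=F$. Finally, $\E[w_Iy_{\le a}^*]=0$, and $\E[u_ay_{\le a}^*]=\Id_a$ by induction. These identities prove \eqref{eq:inv}.

For the longest interval ending at $t$, \eqref{eq:inv} reads $\E[u_ty_{\le t}^*]=\Id_t$. Now \eqref{eq:yt} yields $\E[y_ty_{<t}^*]=\Delta_{t,<t}$ and $\E|y_t|^2=1+\Delta_{tt}$. As $y$ is complex-linear in independent circular Gaussians, (i) follows.

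\emph{Proof of (ii).} Given the past, each fresh variable is centered Gaussian with covariance at most $2\Id$. Except with negligible probability, all their entries are therefore at most $\sqrt{2\Lambda}$ in modulus. Let $\zeta_k$ be the maximum of $\|z_I\|/\sqrt{|I|}$ over $|I|=2^k$. By \eqref{eq:wI} and $\|F\|\le1/J$,
\[
\zeta_0\le2\sqrt{2\Lambda},\qquad\zeta_k\le(1+1/J)\zeta_{k-1}+4\sqrt{2\Lambda}.
\]
Hence $\|z_I\|^2=\tO(|I|)$ and $\|u_t\|^2=\tO(\tau)$.

By \eqref{eq:product}, the term $2\Delta_{t,<t}u_{t-1}+n_0$ costs $\tO(\tau)$, and $-Fz_I+n_3$ costs $\tO(\tau|I|)$. The other noises come from Lemma~\ref{lem:pad}. For $n_1$, take $H=4\Delta_{tt}$. For $n_2$, $n_4$ and $n_5$, take
\[
H=\begin{pmatrix}0&F_0\\F_0^*&0\end{pmatrix},
\]
where $F_0$ is respectively the second, third or fourth matrix in \eqref{eq:small}. The covariances of $n_2$ and $n_4$ are diagonal blocks of $\Id-H^2$, and that of $n_5$ is $\Id+H$.

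Each $F_0$ is a block of $\Delta$ multiplied by known diagonal matrices of norm $\tO(1)$. If it has size $a\times b$, one call to $H$ consists of $a$ noisy products of cost $\tO(b)$ and $b$ noisy products of cost $\tO(a)$. So each slot costs $\tO(\tau)$, and each interval $I$ costs $\tO(\tau|I|)$. The dyadic intervals have total length at most $J\tau$, which gives the claimed cost.

Each replaced draw is close to the exact draw conditionally on the past. Coupling the draws one at a time shows that the implementation is close to the exact sampler.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:sim}}
Simulate the blocks in order. In slot $t$, the devices compute their inputs from the outputs simulated so far. They then compute row $t$ of $W$ as in Lemma~\ref{lem:white}. For each antenna, independently, they run slot $t$ of the sampler of Lemma~\ref{lem:tree}. The outputs of that antenna are the coordinates of $W^{-1}y$, which are available causally.

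To justify this under feedback, fix the data, the coins of the given protocol, and the earlier blocks. Compare two processes that both run the whitening procedure. Process~1 draws the outputs from the true channel, and Process~2 draws them from the exact sampler. Stop both as soon as whitening exceeds its cost bound or a leading block violates \eqref{eq:delta}.

In Process~1, $S$ is independent of the whitening coins. Conditioning on $S$ and applying Lemma~\ref{lem:white} shows that stopping has negligible probability.

Now also fix the whitening coins, and consider an output history $Y_1,\dots,Y_t$ along which there is no stop. This history determines the first $t$ rows of $S$ and $W$. In either process, its density is obtained by multiplying successive conditional kernels and integrating out the hidden variables. These are the fading in Process~1, and the auxiliary variables of the sampler in Process~2. The hidden variables affect $S$ and $W$ only through the outputs. So the density is the same as if those rows had been fixed in advance.

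For fixed rows, both processes give each antenna, independently, the law $\CN(0,S_{\le t}S_{\le t}^*+\Id)$, by Lemma~\ref{lem:tree}(i). Hence the stopped processes have the same law.

By Lemma~\ref{lem:tree}(ii), the implemented simulation is close to Process~2. Except with negligible probability, its total cost is at most
\[
B_0=(T/\tau)\,R\cdot\tO(\tau^2)=\tO(T\tau R).
\]
Halt with an arbitrary output if this budget is exceeded or a step is undefined. A transcript is then specified by the poll number, sender and content of at most $B_0+1$ messages. So there are at most $2^{O(B_0\Lambda)}$ transcripts. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:main}(a)}
Draw $\theta\sim\mathcal N(0,\Id_d)$. Given $\theta$, draw independent $\omega_1,\dots,\omega_N\sim\mathcal N(\theta,\Id_d)$. Let every record of device $i$ equal $\xi_i=G\omega_i/\|\omega_i\|$, and take $\phi(\bx;\xi)=-\langle\xi,\bx\rangle$. Then $\mu\bx^*=\bar\xi:=\frac1N\sum_i\xi_i$.

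\begin{lemma}\label{lem:bits}
Every bounded output $\hat\xi$ of a $B$-bit orthogonal protocol satisfies
\[
\E\|\hat\xi-\bar\xi\|^2\ge G^2\Big(\frac d{12B+8d}-\frac1N\Big).
\]
\end{lemma}

\begin{IEEEproof}
Let $\Pi$ be the transcript together with the public randomness. Put $g(\theta)=\E[\xi_1\mid\theta]$ and $e_i=\E[\omega_i-\theta\mid\theta,\Pi]$.

The probability of a transcript factorizes over the devices. So the $\omega_i$ are independent given $(\theta,\Pi)$, and for $i\ne j$,
\[
\E\langle e_i,e_j\rangle=\E\langle\omega_i-\theta,\omega_j-\theta\rangle=0.
\]
A law with mean $e$ has divergence at least $\|e\|^2/2$ from $\mathcal N(0,\Id_d)$. Since the $\omega_i$ are independent given $\theta$,
\[
\sum_i\E\|e_i\|^2\le2\sum_iI(\omega_i;\Pi\mid\theta)\le2B\ln2 .
\]
Also $\E[e_i\mid\theta]=0$. Therefore $\E\|\sum_ie_i-\theta\|^2\le2B\ln2+d$.

The vector $\sum_i(\omega_i-\theta)-\theta$ has mean zero given $\omega_1,\dots,\omega_N$, and has mean $-\theta$ given $\theta$. It follows that
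\begin{align*}
\E\Big\langle\hat\xi-g(\theta),\sum_ie_i-\theta\Big\rangle&=\E\langle g(\theta),\theta\rangle\\
&=\frac G2\,\E\|\omega_1\|\ge\frac{G\sqrt d}2,
\end{align*}
where we used $\E[\theta\mid\omega_1]=\omega_1/2$ and $\omega_1\sim\mathcal N(0,2\Id_d)$. By Cauchy--Schwarz, $\E\|\hat\xi-g(\theta)\|^2\ge G^2d/(6B+4d)$. Combine this with $\E\|\bar\xi-g(\theta)\|^2\le G^2/N$.
\end{IEEEproof}

Given a protocol for \eqref{eq:channel}, project $\mu\hat\bx$ onto the ball of radius $G$. This does not increase its distance from $\bar\xi$. Simulate the protocol by Theorem~\ref{thm:sim}, which changes the mean squared distance by at most $4G^2/N$. Lemma~\ref{lem:bits} and $T\ge d$ now give \eqref{eq:lower}. \hfill\IEEEQED

\section{Proof of Achievability}
We prove Theorem~\ref{thm:main}(b). Note that $mr\ge N/4$, $\frac1{2m}\le\nu\le\frac1m$ and $K\ge T/(14d)$. The inputs satisfy the power constraint.

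\subsection{Law of One Block}
The vectors $\bb_1,\dots,\bb_r$ are independent, with independent entries. The first entry of each is the modulus of a $\CN(0,1)$ variable, and the others are $\CN(0,1)$. Hence $\E\|\bb\|^2=\varsigma\ge r(r+R)/2$.

Condition on the assignment of roles and on the pilot outputs. For a sender $i$ in group $j$, the vector $\vartheta_jh_i$ then has mean $\sqrt\nu\,\bb_j$. At each antenna, the coefficients of a group have covariance $\Id_m-\nu\mathbf 1\mathbf 1^\top$. Let $\Omega\preceq\Id$ be the block diagonal matrix with $r$ such blocks. Let $V=(v_{i,t})$ be the $mr\times r$ matrix of the senders' values.

The data outputs at the different antennas are independent complex Gaussian vectors in $\mathbb C^r$. Their common covariance is
\begin{equation}\label{eq:cov}
\Sigma=(1+mrP)\Id+P\gamma^2V^\top\Omega V,
\end{equation}
where the term $mrP\,\Id$ comes from the jammers. The output of data slot $t$ has mean
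\begin{equation}\label{eq:mean}
\gamma m\sqrt{\nu P}\sum_j\alpha_{j,t}\bb_j,
\end{equation}
where $\alpha_{j,t}\in[-1,1]$ is the average of $v_{i,t}$ over group $j$.

\subsection{Accuracy}
Fix a coordinate $t$, and drop it from the notation $\alpha_{j,t}$. The variance of $\hat v_t$ has three parts.

First, $\Sigma_{tt}\le3mrP$. So the variance given the roles and pilots has expectation at most
\[
\frac{3r}{\gamma^2m\nu\varsigma}\le\frac{12}{\gamma^2(r+R)}.
\]

Second, the mean given the roles and pilots is $\operatorname{Re}(\bb^*\sum_j\alpha_j\bb_j)/\varsigma$. By symmetry, its expectation over the pilots is $\frac1r\sum_j\alpha_j$. Its numerator is a sum of independent contributions of the antennas. Each contribution is a product of two sums whose centered $L^4$ norms are $O(\sqrt r)$. These sums have means $O(r)$ at the first antenna and zero at the others. Thus the variance over the pilots is
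\[
O(r^3+Rr^2)/\varsigma^2=O\big(1/(r+R)\big).
\]

Third, $\frac1r\sum_j\alpha_j$ is the average of $v_{i,t}$ over a uniform sample of $mr$ devices. It is unbiased for $\frac1N\sum_iv_{i,t}$, with variance at most $4/N\le4/(\tau+R)$.

Since $\|U\|\le1$, the direction used in the update of $\bx_k$ is therefore an unbiased estimate of $\nabla f(\bx_k)$ with variance at most
\[
\sigma^2=\frac{CG^2}{\gamma^2(\tau+R)}.
\]
The step size $\lambda=\Lambda/(\mu K)$ is at most $1/L$, so an exact gradient step is a $(1-\mu\lambda)$-contraction. Hence
\[
\E\|\bx_{k+1}-\bx^*\|^2\le(1-\mu\lambda)^2\,\E\|\bx_k-\bx^*\|^2+\lambda^2\sigma^2 .
\]
Using $\|\bx^*\|\le G/\mu$, we obtain
\[
\E\|\bx_K-\bx^*\|^2\le e^{-2\Lambda}\frac{G^2}{\mu^2}+\frac{\Lambda\sigma^2}{\mu^2K}.
\]
Finally, $e^{-2\Lambda}\le1/(NT)$ and $\gamma^{-2}\le1+C\tau RT\ln^2(1/\delta)/(Nn\varepsilon)^2$. Substitution gives \eqref{eq:upper}.

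\subsection{Privacy}
Change one record of device $i$, and condition on the view before some block. The roles and pilot outputs of that block are independent of the data. The law of its data outputs changes only if $i$ is a sender, say in group $j$. In that case, row $i$ of $V$ moves by at most $2\sqrt r/n$.

The entries of $\Omega V$ lie in $[-2,2]$. So \eqref{eq:cov} changes by at most $12P\gamma^2r/n$ in Frobenius norm. Put $u=\gamma/(mn)$, and recall that $\Sigma\succeq mrP\,\Id$. After an affine change of variables, the two laws at antenna $l$ are $p_l=\CN(a_l,\Id)$ and $p_l'=\CN(0,\Id+E)$. By \eqref{eq:cov} and \eqref{eq:mean},
\[
\|E\|_F\le12u,\qquad\sum_l\|a_l\|^2\le4u^2\|\bb_j\|^2 .
\]

Let $\alpha=1+2\ln(1/\delta)/\varepsilon$. The choice of $\gamma$ ensures $\alpha u\le1/(24\sqrt{RT/\tau})$, and so $\alpha\|E\|\le\frac12$. A Gaussian integral gives
\begin{align*}
\ln\int p_l^\alpha(p_l')^{1-\alpha}&=\alpha(\alpha-1)\,a_l^*(\Id+\alpha E)^{-1}a_l\\
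&\quad+\alpha\ln\det(\Id+E)-\ln\det(\Id+\alpha E)\\
&\le2\alpha^2\|a_l\|^2+\alpha^2\|E\|_F^2 .
\end{align*}
Sum over the antennas, exponentiate, and average over the pilots. Here we use $\E e^{z\|\bb_j\|^2}=(1-z)^{-R}\le e^{2zR}$ for $0\le z\le\frac12$. The resulting integral for the whole block is at most $\exp(160\alpha^2u^2R)$.

This bound holds for every past, and there are at most $T/\tau$ blocks. The laws $p,p'$ of the entire view therefore satisfy $\int p^\alpha(p')^{1-\alpha}\le e$. By Markov's inequality, as in~\cite{mironov},
\[
p\{\ln(p/p')>\varepsilon\}\le e^{1-(\alpha-1)\varepsilon}=e\delta^2\le\delta .
\]
This implies $(\varepsilon,\delta)$-DP. \hfill\IEEEQED

\section{Conclusion}
On a single-antenna Rayleigh block-fading uplink with many devices, the minimax error of private strongly convex learning is the sum of two terms, up to logarithmic factors. The communication term is set by the coherence time, and neither feedback, power nor additional devices can substantially reduce it. The privacy term is that of a trusted curator, and the fading supplies the noise needed to attain it. The exact aggregation gain when both the coherence time and the number of antennas are large remains open.

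\end{document}
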